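\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\df}{\nabla\! f}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\opt}{y_\mathrm{opt}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\minimize}{minimize}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{rem}{Remark}

\begin{document}

\title{Linear Time-Invariant Algorithms Are Minimax Optimal for Distributed Optimization over Jointly-Connected Networks}
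\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best worst-case linear rate for minimizing a sum of sector-bounded functions over a time-varying network that mixes only over windows of $B$ steps. The minimum is taken over \emph{all} deterministic gradient-based algorithms: agents may be nonlinear and heterogeneous, send messages of unlimited size, and know the entire network in advance. We prove that none of this freedom helps. For every condition ratio, spectral gap, and window length, the optimal rate equals the infimum over linear time-invariant algorithms that communicate by weighted averaging, and a hierarchy of semidefinite programs synthesizes algorithms that approach it. The lower bound holds on undirected graphs with nonnegative weights. For $B\ge2$, a scalar equation gives the optimal iteration complexity to within the factor $B/(B-1)$.
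\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

In distributed optimization, $n$ agents hold private functions $f_i:\real^d\to\real$ and use local gradients and messages from their neighbors to solve
\begin{equation}\label{problem}
  \minimize_{y\in\real^d}\ \sum_{i=1}^n f_i(y).
\end{equation}
When agents move or links fail, the network may be disconnected at every instant. The standard model for this situation asks only that any $B$ consecutive rounds of communication reduce disagreement by a factor $\delta<1$~\cite{DIGing}.

Van Scoy and Lessard~\cite{source} gave linear matrix inequalities (LMIs) that certify a convergence rate in this model, independently of $n$. Their test applies to a given algorithm that is linear, time invariant, identical on all agents, and communicates by weighted averaging. It leaves two questions open. What is the best rate in this class? And how much is lost by restricting attention to the class?

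Earlier work gives partial answers. For $B=1$, the SVL algorithm~\cite{distralg} was obtained by tuning a four-parameter template, and its optimality was conjectured only within that template. The lower bound in~\cite{distralg} concerns linear time-invariant algorithms and is the larger of the consensus rate and the rate of centralized gradient descent, whose optimality is studied in~\cite{LessardSeiler,RSI}. Applying the multi-round method of~\cite{multiround} window by window costs $O(\kappa B/(1-\delta))$ iterations per digit of accuracy, where $\kappa$ is the condition ratio. For the smaller class of smooth strongly convex functions, the optimal order of complexity is known up to unspecified constants~\cite{Kovalev,LiLin}, with a lower bound for algorithms that obey a span condition. Exact rates for two gradient tracking methods on fixed graphs appear in~\cite{Tian}. Algorithm synthesis by convex optimization or analytic interpolation has been developed in~\cite{Scherer,Zhang,Ozaslan}. These methods optimize within classes of linear algorithms.

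We answer both questions under the assumptions of~\cite{source}. Our contributions are as follows.
\begin{itemize}
  \item \textbf{Synthesis.} We reduce the design of the algorithm to the choice of one polynomial, which enters a pair of LMIs as a decision variable.
  \item \textbf{Optimality.} The rates obtained in this way converge to a number $\rho_\star$ that no deterministic algorithm can beat. The lower bound makes no linearity or span assumption, places no limit on messages, and loses no constant in the exponent.
  \item \textbf{Complexity.} For $\kappa,B\ge2$ and $\chi=(1+\delta)/(1-\delta)$,
  \begin{equation}\label{eq:complexity}
    \frac{1}{\log(1/\rho_\star)}=\frac{\kappa+\sqrt{\kappa^2+4\kappa B^2\chi^2}}{4}\;e^{O(1/\kappa+1/B)},
  \end{equation}
  with an absolute implied constant. The order is thus $\kappa+\sqrt\kappa\,B/(1-\delta)$.
\end{itemize}

Section~\ref{sec:setup} describes the model. Section~\ref{sec:design} presents the design procedure and the main result, and Section~\ref{sec:case} evaluates the optimal rate. All proofs are in the Appendix.

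\smallskip\noindent\textbf{Notation.}
We write $\Pi$ for the averaging matrix $\frac1n\1\1^\tp$ of the appropriate size. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A signal $x(k)\in\real^{n\times d}$ has the local variables $x_i(k)$ as its rows. For a function $g$ analytic on the unit disc, $\|g\|_\infty$ is its supremum there.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem setup}\label{sec:setup}

Throughout, we fix $0<m<L$, an integer $B\ge1$, and $\sigma\in(0,1)$, and we put
\[
  \kappa=\frac Lm,\qquad \alpha=\frac{2}{L+m},\qquad r=\frac{\kappa-1}{\kappa+1},\qquad \delta=\sigma^B.
\]

\subsection{Objective function}

\begin{assumption}\label{as:f}
Each $f_i$ is continuously differentiable. With $\opt$ the solution of~\eqref{problem}, the increments $\tilde y=y-\opt$ and $\tilde u=\df_i(y)-\df_i(\opt)$ satisfy $\langle\tilde u-m\tilde y,\tilde u-L\tilde y\rangle\le0$ for all $y\in\real^d$.
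\end{assumption}

This sector bound holds for $L$-smooth $m$-strongly convex functions, and for many nonconvex ones. Completing the square shows that it is equivalent to
\begin{equation}\label{eq:step}
  y-\alpha\df_i(y)=\opt+s_i+p_i,\qquad \|p_i\|\le r\,\|y-\opt\|,
\end{equation}
where $s_i=-\alpha\df_i(\opt)$ and $\sum_i s_i=0$. We measure the size of an instance by
\[
  D^2=\|\opt\|^2+\frac1n\sum_{i=1}^n\|s_i\|^2 .
\]

\subsection{Communication network}

The network is a sequence of gossip matrices $W(k)\in\real^{n\times n}$. Agent $i$ hears from agent $j$ at time $k$ when $W_{ij}(k)\ne0$.

\begin{assumption}\label{as:W}
The following hold for every $k\ge0$.
\begin{enumerate}
  \item \textbf{Weight balance:} $W(k)\1=W(k)^\tp\1=\1$.
  \item \textbf{Spectrum:} $\|W(k)-\Pi\|\le1$.
  \item \textbf{Joint spectrum:} $\|W(k+B-1)\cdots W(k)-\Pi\|\le\delta$.
\end{enumerate}
\end{assumption}

\subsection{Algorithm}

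In iteration $k$, agent $i$ selects a point $y_i(k)$, evaluates $u_i(k)=\df_i(y_i(k))$, and communicates once. We let it forward everything that it knows.

A \emph{path} from $(j,\ell)$ to $(i,k)$ is a sequence of agents $j=i_\ell,\dots,i_k=i$ such that, for $\ell\le t<k$, either $i_{t+1}=i_t$ or $W_{i_{t+1}i_t}(t)\ne0$. We write $(j,\ell)\prec(i,k)$ if $\ell<k$ and such a path exists. An \emph{algorithm} specifies, for each $n$, $d$, and gossip sequence, Borel maps $F_{i,k}$ with
\begin{equation}\label{eq:general}
  y_i(k)=F_{i,k}\bigl(u_j(\ell):(j,\ell)\prec(i,k)\bigr).
\end{equation}
The algorithm \emph{achieves the rate $\rho$} if there is a constant $\gamma$ such that
\begin{equation}\label{eq:rate}
  \Bigl(\frac1n\sum_{i=1}^n\|y_i(k)-\opt\|^2\Bigr)^{1/2}\le\gamma\,\rho^k D
\end{equation}
for all $k$, $n$, $d$, and all functions and networks satisfying Assumptions~\ref{as:f} and~\ref{as:W}.

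The class studied in~\cite{source} is far smaller. All agents run the same finite-dimensional linear system, whose coefficients do not depend on $n$, $d$, or the network. Its outputs are $y_i(k)$ and a message $z_i(k)$, and its inputs are $u_i(k)$ and $\sum_jW_{ij}(k)z_j(k)$. We call such an algorithm \emph{linear time-invariant} (LTI), and we consider only those without algebraic loops.

\begin{rem}
Methods that communicate before evaluating the gradient fit~\eqref{eq:general} after a shift of the time index. A lower bound for~\eqref{eq:general} also applies to any separate output, since the last query may be chosen to be that output.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A systematic design}\label{sec:design}

\subsection{Motivation}

By~\eqref{eq:step}, a gradient step is a measurement of $\opt$. It is corrupted by a constant offset $s_i$ that averages to zero, and by a disturbance proportional to the current error. A linear algorithm filters these measurements. It converges at rate $\rho$ if it preserves $\opt$, removes the offsets, and has gain below $1/r$ on signals weighted by $\rho^{-k}$.

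The offsets can be removed without amplifying the disturbance by the all-pass filter
\[
  b(\xi)=b_\rho(\xi)=\frac{\rho-\xi}{1-\rho\xi},
\]
where $\xi$ stands for $\rho$ times the unit delay. We follow it with a filter $g/b$ in which \emph{every delay is replaced by a round of gossip}. In the consensus direction gossip is just a delay, and the cascade reduces to $g$. In the disagreement directions, the weighted gossip operator belongs to
\[
  \cT=\bigl\{T\text{ a real square matrix of any size}:\ \|T\|\le1,\ \|T^B\|\le\delta\bigr\}.
\]
Both gain conditions are convex in $g$. The cascade is related to the factorization of distributed algorithms into an optimizer and a consensus estimator~\cite{decomposition}.

The main work lies in the converse. If no suitable $g$ exists, convex duality supplies a matrix $T\in\cT$ that obstructs the design. From $T$ we build a sparse undirected network on which the disturbances of nearby agents are correlated like a Gaussian Markov chain. For most agents, all the measurements within reach are then orthogonal to a component of $\opt$ of length about $\rho^k$. In high dimension, no processing of those measurements can recover that component.

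\subsection{Main result}

\paragraph{Filter.}
Let $\rho\in(\sigma,1)$. For $T\in\cT$ we have $\|(\rho I-T)^{-1}\|\le\sum_{j\ge0}\rho^{-j-1}\delta^{\lfloor j/B\rfloor}$, so $\beta=\sup_{T\in\cT}\|b(T)^{-1}\|$ is finite. For real polynomials $g$, define
\begin{align}
  \|g\|_\rho&=\max\Bigl\{\|g\|_\infty,\ \sup_{T\in\cT}\|g(T)\,b(T)^{-1}\|\Bigr\},\notag\\
  \Phi(\rho)&=\sup\bigl\{g(\rho):\ g(0)=0,\ \|g\|_\rho\le1\bigr\}.\label{eq:Phi}
\end{align}

\paragraph{Map from filter to algorithm.}
Given $g$ with $g(0)=0$ and $g(\rho)>0$, write $a(\xi)=(1-\rho\xi)g(\xi)=\sum_{\ell=1}^Na_\ell\xi^\ell$. Agent $i$ has states $x_i,w_i^1,\dots,w_i^N$, all initially zero, and performs
\begin{subequations}\label{alg}
\begin{align}
  y_i(k)&=\frac1{g(\rho)}\sum_{\ell=1}^Na_\ell\,\rho^\ell\,w_i^\ell(k),\\
  x_i(k+1)&=\rho^2x_i(k)+y_i(k)-\alpha\df_i(y_i(k)),\\
  w_i^0(k)&=w_i^1(k)+x_i(k+1)-x_i(k),\\
  w_i^{\ell+1}(k+1)&=\sum_{j=1}^nW_{ij}(k)\,w_j^\ell(k),\qquad 0\le\ell<N.\label{alg:relay}
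\end{align}
\end{subequations}
This algorithm is LTI. The recursion~\eqref{alg:relay} is that of the virtual signal used in~\cite{source} as an analysis device. Here the agents actually transmit it.

\paragraph{Consensus LMI.}
Let $N\ge B$, and let $g$ have degree below $N$. Denote by $\bs g,\bs a,\bs e,\bs c\in\real^{N+1}$ the coefficient vectors of $g$, $a$, $1$, and $\rho-\xi$, in order of increasing degree. For a symmetric matrix $P$ of size $N+1-\ell$, set
\[
  M_{\ell,t}(P)=t^2\diag(P,0_{\ell\times\ell})-\diag(0_{\ell\times\ell},P).
\]
The consensus LMI is
\begin{equation}\label{LMI:c}
  \bs g\bs g^\tp+M_{1,1}(P)\preceq\bs e\bs e^\tp,\qquad P\succeq0.
\end{equation}

\paragraph{Disagreement LMI.}
The disagreement LMI is
\begin{equation}\label{LMI:d}
  \bs a\bs a^\tp+M_{1,1}(Q)+M_{B,\delta}(R)\preceq\bs c\bs c^\tp,\qquad Q\succeq0,\quad R\succeq0.
\end{equation}
After taking Schur complements, both conditions are affine in $(g,P,Q,R)$. Let $\Phi_N(\rho)$ be the value of the semidefinite program that maximizes $g(\rho)$ subject to $g(0)=0$, \eqref{LMI:c}, and~\eqref{LMI:d}.

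\begin{prop}\label{prop}
The function $\Phi$ is strictly increasing on $(\sigma,1)$, with limits $0$ and $1$ at the endpoints. Every solution of \eqref{LMI:c}--\eqref{LMI:d} has $\|g\|_\rho\le1$, and $\Phi_N(\rho)\uparrow\Phi(\rho)$ as $N\to\infty$.
\end{prop}

There is therefore a unique $\rho_\star=\rho_\star(\kappa,\sigma,B)\in(\sigma,1)$ such that $\Phi<r$ on $(\sigma,\rho_\star)$ and $\Phi>r$ on $(\rho_\star,1)$.

\begin{thm}[Main result]\label{thm:main}
The infimum of the rates achieved by arbitrary algorithms~\eqref{eq:general} and the infimum of the rates achieved by LTI algorithms are both equal to $\rho_\star$. More precisely:
\begin{enumerate}
  \item[(a)] If $\rho_\star<\rho<1$, then for all large $N$ the LMIs \eqref{LMI:c}--\eqref{LMI:d} have a solution with $g(0)=0$ and $g(\rho)>r$. For any such solution, algorithm~\eqref{alg} achieves the rate $\rho$.
  \item[(b)] If $0<\rho<\rho_\star$, there is $c>0$ with the following property. For every horizon $K$ there are $n$, $d$, and symmetric, entrywise nonnegative gossip matrices satisfying Assumption~\ref{as:W} such that, for every algorithm, some functions satisfying Assumption~\ref{as:f} with $D>0$ force
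  \[
    \|y_i(k)-\opt\|\ge c\,\rho^kD\qquad\text{for all }0\le k\le K
  \]
  at half of the agents or more.
\end{enumerate}
\end{thm}

In particular, the optimal rate is the same for undirected networks with nonnegative weights as for all networks satisfying Assumption~\ref{as:W}.

\begin{rem}
In part~(b), $n$ and $d$ grow with $K$, so the result concerns guarantees that are uniform in the size of the problem, as in~\eqref{eq:rate}. The hard functions depend on the algorithm and need not be convex. We make no claim about randomized algorithms, about subclasses of Assumption~\ref{as:f}, or about whether $\rho_\star$ itself is achieved.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Case study: the cost of joint connectivity}\label{sec:case}

We do not have a closed form for $\rho_\star$, but we can locate it to within one step of window length. Keeping $\delta=\sigma^B$ fixed, define for $\ell\ge1$
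\[
  \theta_\ell(\xi)=\frac{\xi^\ell-\delta}{1-\delta\xi^\ell},\qquad
  \phi_\ell(\rho)=\frac{2\rho\,\theta_\ell(\rho)}{1+\theta_\ell(\rho)^2}.
\]
The function $\phi_\ell$ increases from $0$ to $1$ on $[\delta^{1/\ell},1]$. Let $\rho_\ell$ be the root of $\phi_\ell(\rho)=r$ in this interval. The numbers of iterations needed to gain a factor of $e$ are $\tau_\ell=1/\log(1/\rho_\ell)$ and $\tau_\star=1/\log(1/\rho_\star)$.

\begin{thm}\label{thm:explicit}
For every $B\ge2$,
\[
  \tau_{B-1}\le\tau_\star\le\tau_B\le\frac{B}{B-1}\,\tau_{B-1}.
\]
If also $\kappa\ge2$, then~\eqref{eq:complexity} holds.
\end{thm}

The upper bound needs no numerical optimization. Every rate $\rho\in(\rho_B,1)$ is achieved by~\eqref{alg} with a sufficiently long Taylor polynomial of
\begin{equation}\label{eq:filter}
  g(\xi)=\xi\,\frac{q+\theta_B(\xi)}{1+q\,\theta_B(\xi)},\qquad q=\theta_B(\rho).
\end{equation}
For example, when $\kappa=100$, $B=50$, and $\delta=1/2$, Theorem~\ref{thm:explicit} gives $760<\tau_\star<776$. The corresponding figure for centralized gradient descent is about $50$.

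Two consequences deserve mention. First, for $B=1$ and small $\sigma$, the centralized rate $r$ is achievable~\cite{distralg}. For $B\ge2$ it never is, and the gap persists as $\sigma\to0$. Second, the network term in~\eqref{eq:complexity} is multiplied only by $\sqrt\kappa$, although Assumption~\ref{as:f} permits no acceleration of the gradient steps. A similar effect is known for convex problems with exact averaging at random times~\cite{ProxSkip}. For comparison, the bound for DIGing in~\cite{DIGing} has order $\sqrt n\,\kappa^{3/2}B^3/(1-\delta)^2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix}

We repeatedly use von Neumann's inequality: $\|h(T)\|\le\|h\|_\infty$ when $T$ is a Hilbert space contraction and $h$ is analytic on a neighborhood of the closed unit disc~\cite{AM}.

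\medskip\noindent\textbf{Proof of Proposition~\ref{prop}.}
\emph{Endpoints.} We first show that
\begin{equation}\label{eq:Philower}
  \Phi(\rho)\ge\phi_B(\rho)>0.
\end{equation}
The filter~\eqref{eq:filter} has $\|g\|_\infty=1$ and $g(\rho)=\phi_B(\rho)$. Factor $g(\xi)/b(\xi)=\xi\,F(\xi^B)\,G(\xi)$, where
\[
  F(\zeta)=\frac{q+t}{1+qt}\cdot\frac{1-qt}{q-t}\quad\text{with }t=\frac{\zeta-\delta}{1-\delta\zeta},
  \qquad
  G(\xi)=\frac1{b(\xi)}\cdot\frac{q-\theta_B(\xi)}{1-q\theta_B(\xi)}.
\]
The second factor of $G$ is a Blaschke product that vanishes at $\rho$, so $\|G\|_\infty=1$. If $|\zeta|\le\delta$, then $|t|<1$ and $\operatorname{Re}t\le0$. The identity
\[
  1-\Bigl|\frac{q\pm t}{1\pm qt}\Bigr|^2=\frac{(1-q^2)(1-|t|^2)}{|1\pm qt|^2}
\]
then gives $|F(\zeta)|\le1$. Von Neumann's inequality for $T$ and for $T^B/\delta$ yields $\|g(T)b(T)^{-1}\|\le1$ on $\cT$. The Taylor polynomials of $g$ converge to it uniformly on the closed disc, and hence in $\|\cdot\|_\rho$ because $\beta<\infty$. This proves~\eqref{eq:Philower}.

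The Schwarz lemma gives $\Phi(\rho)\le\rho$, so $\Phi(\rho)\to1$ as $\rho\to1$. If $g$ is feasible in~\eqref{eq:Phi}, the scalar $T=\sigma$ gives $|g(\sigma)|\le b(\sigma)$, and the Schwarz--Pick lemma gives $|g(\rho)-g(\sigma)|\le2b(\sigma)$. Thus $\Phi(\rho)\le3b_\rho(\sigma)\to0$ as $\rho\to\sigma$.

\emph{Monotonicity.} Let $\sigma<\rho<\rho'<1$ and $t=\rho/\rho'$. Then $b_\rho(t\xi)=b_{\rho'}(\xi)h(\xi)$, where $h$ is analytic on the closed disc and $|h|<1$ on its boundary. If $g$ is feasible at $\rho$, then $\tilde g(\xi)=g(t\xi)$ satisfies $\|\tilde g\|_\infty\le t$ and
\[
  \tilde g(T)\,b_{\rho'}(T)^{-1}=g(tT)\,b_\rho(tT)^{-1}h(T).
\]
Since $tT\in\cT$ and $\tilde g(\rho')=g(\rho)$, we get $\Phi(\rho')\ge\Phi(\rho)/\max\{t,\|h\|_\infty\}>\Phi(\rho)$.

\emph{Sufficiency of the LMIs.} Given $T$ and $x$, let $G$ be the Gram matrix of $x,Tx,\dots,T^Nx$. If $\|T^\ell\|\le t$ and $P\succeq0$, then $\operatorname{tr}(GM_{\ell,t}(P))\ge0$. Pairing~\eqref{LMI:c} with $G$ gives $\|g(T)x\|\le\|x\|$ for every contraction, and plane rotations then give $\|g\|_\infty\le1$. Pairing~\eqref{LMI:d} with $G$ gives $\|a(T)x\|\le\|(\rho I-T)x\|$ on $\cT$. Hence $\|g\|_\rho\le1$.

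\emph{Convergence.} Padding with zeros preserves feasibility, so it suffices to show that each polynomial with $\|g\|_\rho<1$ is feasible for some $N$. We use the separation argument of Agler's hereditary calculus~\cite{AM}.

Suppose~\eqref{LMI:d} is infeasible for all large $N$. Separate $\bs c\bs c^\tp-\bs a\bs a^\tp$ from the convex cone of matrices $P_0+M_{1,1}(Q)+M_{B,\delta}(R)$ with $P_0,Q,R\succeq0$. This gives a nonzero semi-inner product on polynomials of degree at most $N$ for which
\[
  \|\xi h\|\le\|h\|,\qquad\|\xi^Bh\|\le\delta\|h\|,\qquad\|\rho-\xi\|\le\|a\|
\]
whenever the degrees permit. The norms of the monomials are nonincreasing, so we may normalize $\|1\|=1$ and pass to an entrywise limit along a subsequence of $N$. Multiplication by $\xi$ then defines an operator $T$ on a Hilbert space, with $\|T\|\le1$ and $\|T^B\|\le\delta$. The constant polynomial gives a unit vector $x$ with $\|(\rho I-T)x\|\le\|a(T)x\|$.

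Consider the finite-dimensional space of sequences $(x_0,\dots,x_K)$ with $x_k\in\operatorname{span}(x,\dots,T^kx)$. The map $(x_0,\dots,x_K)\mapsto(0,Tx_0,\dots,Tx_{K-1})$ belongs to $\cT$. Testing it on $(x,\dots,x)/\sqrt{K+1}$ and letting $K\to\infty$ gives $\|a(T)x\|\le\|g\|_\rho\|(\rho I-T)x\|$. Therefore $Tx=\rho x$, which contradicts $\rho^B>\delta$.

If~\eqref{LMI:c} is infeasible for all large $N$, the same separation gives a contraction $T$ and a unit vector $x$ with $\|g(T)x\|\ge1$. This contradicts $\|g\|_\infty<1$.\hfill\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}(a).}
Feasibility follows from Proposition~\ref{prop}. Algorithm~\eqref{alg} does not change when $g$ is rescaled, so we may assume $g(\rho)=1$ and $r\|g\|_\rho<1$. These two facts and $g(0)=0$ are all that we use.

Give signals on $\{0,\dots,K\}$ the norm $\|x\|^2=\frac1n\sum_{i,k}\rho^{-2k}\|x_i(k)\|^2$. Define $(\cS x)(k)=x(k-1)$ and $(\cW x)(k)=W(k-1)x(k-1)$, both zero at $k=0$. These operators commute with $\Pi$, and $\rho\cS$ is a contraction. On consensus signals, $\cW=\cS$. On disagreement signals, $\rho\cW$ belongs to $\cT$ by Assumption~\ref{as:W}.

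Let $o=y-\alpha u$. From~\eqref{alg}, we have $(I-\cW)w^0=(I-\cS)(I-\rho^2\cS)^{-1}o$ and $y=a(\rho\cW)w^0$. Hence
\[
  y=Ho,\qquad H=g(\rho\cW)\,b(\rho\cW)^{-1}\,b(\rho\cS).
\]
On consensus signals $H=g(\rho\cS)$, and on disagreement signals we use $\|b(\rho\cS)\|\le1$. In both cases, and so overall, $\|H\|\le\|g\|_\rho$.

By~\eqref{eq:step}, $o=\opt+s+p$ with $\|p\|\le r\|y-\opt\|$, where $\opt$ and $s$ are viewed as constant signals. The signal $H\opt-\opt$ equals $-\sum_{j>k}g_j\rho^j\opt$ at time $k$, which vanishes for $k\ge N$. The disagreement signal $b(\rho\cS)s$ equals $\rho^{2k+1}s$ at time $k$. It follows that $\|H(\opt+s)-\opt\|\le C_0D$, where $C_0$ depends only on $g$ and $\rho$. Thus
\[
  \|y-\opt\|\le C_0D+r\|g\|_\rho\,\|y-\opt\|
\]
for every $K$, and~\eqref{eq:rate} holds with $\gamma=C_0/(1-r\|g\|_\rho)$.\hfill\qed

\medskip
The lower bound uses two lemmas. The first turns the failure of the design problem into a geometric obstruction, and the second realizes that obstruction on a graph. For matrices $T_0,T_1,\dots$ and a set of times $A$, let $T_A$ be the product of the $T_t$, $t\in A$, with later times on the left and $T_\emptyset=I$. Call $T_0,\dots,T_{K-1}$ \emph{admissible} if they are symmetric, each has norm below $1$, and each product of $B$ consecutive ones has norm below $\delta$.

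\begin{lem}\label{lem:dual}
Suppose $\rho\in(\sigma,1)$ and $\Phi(\rho)<r$. There are constants $r_1<r$ and $C$ such that, for every $K\ge1$, the following exist: finite-dimensional Euclidean spaces $\cC$ and $\cD$; admissible $T_0,\dots,T_{K-1}$ on $\cD$; vectors $y^\star\in\cC$ and $s\in\cD$ with $\|y^\star+s\|\le C$; and vectors $p_k,\psi_k\in\cC\oplus\cD$, $0\le k\le K$, with
\begin{gather}
  \|p_k\|\le r_1\rho^k,\qquad\|\psi_k\|\le1,\qquad\langle\psi_k,y^\star\rangle=\rho^k,\label{eq:sizes}\\
  \bigl\langle\psi_k,(I\oplus T_A)(y^\star+s+p_\ell)\bigr\rangle=0\qquad\text{for }\ell<k,\ A\subseteq\{\ell,\dots,k-1\}.\label{eq:orth}
\end{gather}
\end{lem}

\noindent\textbf{Proof.}
\emph{Duality.} On the space of real polynomials of degree at most $K$ with $g(0)=0$, consider the functionals
\[
  g\mapsto\langle\bar v,g(U)\bar x\rangle+\langle v,g(T)x\rangle,
\]
where $U$ is an orthogonal matrix, $\|T\|<1$, $\|T^B\|<\delta$, $\|\bar v\|^2+\|v\|^2\le1$, and $\|\bar x\|^2+\|b(T)x\|^2\le1$. Taking direct sums shows that they form a convex set. Its support function is at most $\|g\|_\rho$ by Cauchy--Schwarz. Equality follows by using plane rotations for $U$, and $tT$ with $T\in\cT$ and $t\uparrow1$. The closure of the set is therefore the dual unit ball. Being convex and finite-dimensional, the set contains the interior of that ball.

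Fix $\Phi(\rho)<r_0<r_1<r$, and put $\epsilon=(1-r_0^2/r_1^2)^{1/2}$. The functional $g\mapsto g(\rho)/r_0$ has dual norm below one. After rescaling the vectors that represent it, we have
\begin{gather}
  \rho^j=\langle\bar v,U^j\bar x\rangle+\langle v,T^jx\rangle\qquad(1\le j\le K),\label{eq:moments}\\
  \|\bar v\|^2+\|v\|^2\le1-\epsilon^2,\qquad\|\bar x\|^2+\|b(T)x\|^2\le r_1^2.\notag
\end{gather}

\emph{The matrices.} We use a finite section of the isometric dilation of $T^\tp$. Let $\Xi=(I-TT^\tp)^{1/2}$. Let $\cD$ be the orthogonal sum of $K+1$ copies of the space on which $T$ acts, with inclusions $Z_0,E_0,\dots,E_{K-1}$. Define
\[
  Z_{k+1}=Z_kT^\tp+E_k\Xi,\qquad T_k=Z_{k+1}Z_{k+1}^\tp-E_kE_k^\tp .
\]
Let $\cD_k$ be the sum of the ranges of $Z_0,E_0,\dots,E_{k-1}$. By induction, $Z_k$ is an isometry into $\cD_k$. Moreover,
\begin{equation}\label{eq:propagate}
  z\in\cD_k\quad\Longrightarrow\quad Z_{k+1}^\tp z=TZ_k^\tp z\quad\text{and}\quad T_kz=Z_{k+1}TZ_k^\tp z.
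\end{equation}
Each $T_k$ is symmetric and can be written as $Z_{k+1}TZ_k^\tp+F_kE_k^\tp$ with $F_k=Z_{k+1}\Xi-E_k$. Since $Z_{k+1}^\tp F_k=0$ and $F_k^\tp F_k=TT^\tp$, we have $\|T_k\|=\|T\|$. The range of $F_k$ lies in $\cD_{k+1}$, so~\eqref{eq:propagate} gives $T_{k+1}F_k=0$. Hence, if $B\ge2$, then $T_{k+B-1}\cdots T_k=Z_{k+B}T^BZ_k^\tp$. The sequence is thus admissible for every $B\ge1$.

\emph{The vectors.} Put
\[
  x'=b(T)x,\qquad x''=b(T)^\tp x',\qquad h=-(1-\rho^2)\,\Xi\,(I-\rho T^\tp)^{-1}x'.
\]
The identity $I-b(T)b(T)^\tp=(1-\rho^2)(I-\rho T)^{-1}\Xi^2(I-\rho T^\tp)^{-1}$ implies
\begin{equation}\label{eq:defect}
  \|x''\|^2+\frac{\|h\|^2}{1-\rho^2}=\|x'\|^2,\qquad(\rho I-T)(x''-x)=\Xi h.
\end{equation}
Let $\cC$ be the space on which $U$ acts, enlarged by new orthonormal vectors $e_0,\dots,e_K$. Define
\begin{align*}
  y^\star&=\frac1\epsilon\sum_{t=0}^K\rho^te_t,&
  \psi_k&=U^{-k}\bar v+\epsilon e_k+Z_kv,\\
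  s&=Z_0(x''-x)+\sum_{t=0}^{K-1}\rho^tE_th,&
  p_k&=-\rho^kU^{-k}\bar x-\rho^kZ_kx''-\sum_{t=k}^{K-1}\rho^tE_th.
\end{align*}
In each formula the terms are mutually orthogonal, so~\eqref{eq:sizes} follows from the first identity in~\eqref{eq:defect}. Since $\|x\|\le\beta r_1$, the norms of $y^\star$ and $s$ are bounded independently of $K$.

The second identity in~\eqref{eq:defect} gives $Z_\ell^\tp s=\rho^\ell(x''-x)$ by induction on $\ell$. The $\cD$-component $z$ of $s+p_\ell$ therefore lies in $\cD_\ell$ and has $Z_\ell^\tp z=-\rho^\ell x$. By~\eqref{eq:propagate}, $Z_k^\tp T_Az=-\rho^\ell T^{k-\ell}x$ for every $A\subseteq\{\ell,\dots,k-1\}$. The left side of~\eqref{eq:orth} is then
\[
  \rho^k-\rho^\ell\bigl(\langle\bar v,U^{k-\ell}\bar x\rangle+\langle v,T^{k-\ell}x\rangle\bigr),
\]
which vanishes by~\eqref{eq:moments}.\hfill\qed

\medskip
The next construction discretizes a Gaussian kernel, in the spirit of the geometric graphs of~\cite{FS}, and reduces the degree with the zig-zag product~\cite{RVW}. What matters is that the degree bound $\Delta$ does not depend on the accuracy $\eta$.

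\begin{lem}\label{lem:graph}
Let $T_0,\dots,T_{K-1}$ be admissible on $\cD$. There is an integer $\Delta$ such that, for every $\eta>0$, there are integers $n,q$, gossip matrices $W(k)$, and linear maps $J_1,\dots,J_n:\cD\to\real^q$ with the following properties.
\begin{enumerate}
  \item[(i)] The $W(k)$ are symmetric, entrywise nonnegative, and satisfy Assumption~\ref{as:W}. For $k<K$, each row has at most $\Delta$ nonzero entries.
  \item[(ii)] $\sum_iJ_i=0$ and $\frac1n\sum_iJ_i^\tp J_i\preceq I$.
  \item[(iii)] At least half of the agents $i$ are \emph{good}, meaning that for every path $i_0,\dots,i_K=i$ there is $A\subseteq\{0,\dots,K-1\}$ with
  \begin{equation}\label{eq:good}
    \|J_{i_k}^\tp J_{i_\ell}-T_{A\cap[\ell,k)}\|\le\eta\qquad(0\le\ell\le k\le K).
  \end{equation}
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.}
Choose $\epsilon>0$ so that every product of $B$ consecutive $T_k$ has norm at most $\delta-4B\epsilon$. There is an integer $M$ and there are arbitrarily large $M$-regular graphs whose normalized adjacency matrices $X$ satisfy $\|X-\Pi\|\le\epsilon$~\cite{Friedman}. Set $\Delta=2M^2$. For a sequence of Markov operators, a \emph{window norm} is the norm of a product of $B$ consecutive ones on functions of mean zero.

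\emph{Step 1: a Gaussian chain.} Give $\cD$ the standard Gaussian measure, and define on $L^2(\cD)$ the Mehler operators
\[
  (\Gamma_kF)(z)=\mathbb E\,F\bigl(T_kz+(I-T_k^2)^{1/2}z'\bigr),\qquad z'\text{ standard Gaussian}.
\]
The Hermite decomposition identifies $L^2(\cD)$ with the orthogonal sum of the symmetric tensor powers of $\cD$, and $\Gamma_k$ acts on the $j$th power as $T_k^{\otimes j}$~\cite[Ch.~4]{Janson}. Thus $\Gamma_k$ is self-adjoint and compact, it maps $\langle x,\cdot\rangle$ to $\langle T_kx,\cdot\rangle$, and the window norms are at most $\delta-4B\epsilon$.

\emph{Step 2: a finite chain.} Partition $\cD$ into a finite set $\Omega$ of boxes of equal measure, using dyadic quantiles in each coordinate. Let $\mathsf E$ be the associated conditional expectation, and let $\varphi(\omega)$ be the Gaussian centroid of the box $\omega$. For uniform $\omega$, we have $\mathbb E\varphi=0$ and $\mathbb E\varphi\varphi^\tp\preceq I$. On functions that are constant on boxes, $\mathsf E\Gamma_k\mathsf E$ is a symmetric doubly stochastic matrix $P_k$.

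Given $A$, define a chain backward in time. Draw $\omega_K$ uniformly. Draw $\omega_t$ from $P_t(\omega_{t+1},\cdot)$ if $t\in A$, and set $\omega_t=\omega_{t+1}$ otherwise. For $\ell\le k$,
\[
  x^\tp\,\mathbb E\bigl[\varphi(\omega_k)\varphi(\omega_\ell)^\tp\bigr]\,x'
  =\bigl\langle\mathsf E\langle x,\cdot\rangle,\ P_{A\cap[\ell,k)}\,\mathsf E\langle x',\cdot\rangle\bigr\rangle_{L^2}.
\]
As the partition is refined, $\mathsf E\to I$ strongly, and compactness gives $\mathsf E\Gamma_k\mathsf E\to\Gamma_k$ in norm. We may therefore fix a partition for which the window norms of the $P_k$ are at most $\delta-3B\epsilon$, and $\mathbb E[\varphi(\omega_k)\varphi(\omega_\ell)^\tp]$ is within $\eta/2$ of $T_{A\cap[\ell,k)}$ for all $A$ and $\ell\le k$.

\emph{Step 3: concentration.} Run $q$ independent copies of the chain with the same $A$. The transition matrices $P_k^{\otimes q}$ on $\Omega^q$ have the same window norms as the $P_k$. For $\omega=(\omega^1,\dots,\omega^q)$, let $J(\omega)$ have rows $\varphi(\omega^j)^\tp/\sqrt q$. Then $J(\omega_k)^\tp J(\omega_\ell)$ is an average of $q$ independent, identically distributed bounded matrices. Fix $q$ so large that, for each $A$,
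\begin{equation}\label{eq:LLN}
  \Pr\Bigl(\max_{\ell\le k}\|J(\omega_k)^\tp J(\omega_\ell)-T_{A\cap[\ell,k)}\|>\eta\Bigr)\le\frac1{8(\Delta+1)^K}.
\end{equation}

\emph{Step 4: degree reduction.} Take $X$ as above, of size $\mu$. The agents are the pairs $(a,\omega)\in\{1,\dots,\mu\}\times\Omega^q$, and we set $J_{(a,\omega)}=J(\omega)$. This gives~(ii).

By Birkhoff's theorem, $P_k^{\otimes q}$ is the mean of a random permutation matrix. Draw copies $R_{k,1},\dots,R_{k,\mu}$ of it, independently across both indices. For $k<K$, set
\[
  W(k)=(X\otimes I)\,\diag_a\Bigl(\frac{R_{k,a}+R_{k,a}^\tp}2\Bigr)\,(X\otimes I),
\]
and set $W(k)=\Pi$ for $k\ge K$. These matrices are symmetric and doubly stochastic, hence contractions, and they obey the degree bound.

Replacing both copies of $X$ by $\Pi$ changes $W(k)$ by at most $2\epsilon$ and produces the matrix $\Pi\otimes\frac1{2\mu}\sum_a(R_{k,a}+R_{k,a}^\tp)$. By the law of large numbers, for large $\mu$ we have, with probability above $1/2$,
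\[
  \|W(k)-\Pi\otimes P_k^{\otimes q}\|\le3\epsilon\qquad\text{for all }k<K.
\]
On this event, the window norms within $\{0,\dots,K-1\}$ are at most $\delta$. Every other window has product $\Pi$. This gives~(i).

A backward step at time $t$ from $(a,\omega)$ either stays put or makes three choices: a neighbor $a'$ of $a$ in $X$, the permutation $R_{t,a'}$ or its inverse to apply to $\omega$, and a neighbor of $a'$ in $X$. For a given $a$ there are at most $(\Delta+1)^K$ sequences of choices, and the list of these sequences depends only on $X$.

Fix one sequence, let $A$ be the set of times at which it does not stay put, and let $\omega$ be uniform. Permutations used at different times are independent, and both $R_{t,a'}$ and its inverse have mean $P_t^{\otimes q}$. The $\Omega^q$-coordinates along the path therefore form the chain of Step~3. By~\eqref{eq:LLN} and a union bound, the expected fraction of agents that are not good is at most $1/8$. By Markov's inequality, (iii) holds with probability at least $3/4$. Some realization thus satisfies both (i) and~(iii).\hfill\qed

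\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}(b).}
Increasing $\rho$ if necessary, we may assume $\sigma<\rho<\rho_\star$, so that $\Phi(\rho)<r$. Given $K\ge1$, apply Lemma~\ref{lem:dual} and then Lemma~\ref{lem:graph}, with $\eta$ to be chosen. Let $\cG$ be the set of pairs $(i,k)$ that lie on a path ending at a good agent at time $K$. It contains $(i,k)$ for every good $i$ and $k\le K$. If $(i,k)\in\cG$ and $(j,\ell)\prec(i,k)$, then one such path passes through both pairs. Hence $(j,\ell)\in\cG$, and~\eqref{eq:good} applies to $J_i^\tp J_j$.

\emph{Step 1: the measurements.} Fix $r_2\in(r_1,r)$ and put $\nu=(r_2-r_1)\rho^K$. Let $\cE$ be $\cC\oplus\real^q$ enlarged by new orthonormal vectors $e_{i,k}$, one for each agent and each time $k\le K$. With $\hat J_i=I\oplus J_i$, define
\[
  s_i=J_is,\qquad
  p_i(k)=\begin{cases}\hat J_ip_k+\nu e_{i,k}&\text{if }(i,k)\in\cG,\\0&\text{otherwise,}\end{cases}\qquad
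  o_i(k)=y^\star+s_i+p_i(k).
\]
By Lemma~\ref{lem:graph}(ii), $\sum_is_i=0$ and $\|y^\star\|^2+\frac1n\sum_i\|s_i\|^2\le C^2$.

Fix $(i,k)\in\cG$. Let $V_{i,k}$ be the span of the $o_j(\ell)$ with $(j,\ell)\prec(i,k)$, and let $\lambda_{i,k}$ be the distance from $y^\star$ to $V_{i,k}$. There are at most $K(\Delta+1)^K$ such pairs $(j,\ell)$. For each of them, \eqref{eq:orth} and~\eqref{eq:good} give $|\langle\hat J_i\psi_k,o_j(\ell)\rangle|\le\eta(C+1)$. The vector
\[
  \psi=\hat J_i\psi_k-\frac1\nu\sum_{(j,\ell)\prec(i,k)}\langle\hat J_i\psi_k,o_j(\ell)\rangle\,e_{j,\ell}
\]
is exactly orthogonal to $V_{i,k}$ and has $\langle\psi,y^\star\rangle=\rho^k$. Hence $\lambda_{i,k}\ge\rho^k/\|\psi\|$. Since $\|J_i^\tp J_i-I\|\le\eta$,
\[
  \|\psi\|^2\le1+\eta+K(\Delta+1)^K\,\frac{\eta^2(C+1)^2}{\nu^2},\qquad
  \|p_i(k)\|\le\sqrt{1+\eta}\;r_2\rho^k.
\]
Neither $\Delta$ nor $\nu$ depends on $\eta$. We can therefore fix $\eta$ so small that
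\begin{equation}\label{eq:margin}
  \lambda_{i,k}>\max\bigl\{\rho^k/2,\ \|p_i(k)\|/r\bigr\}\qquad\text{for all }(i,k)\in\cG.
\end{equation}

\emph{Step 2: arbitrary queries.} As is common in oracle lower bounds~\cite{WS}, we hide the construction by a uniformly random linear isometry $O:\cE\to\real^d$. Run the algorithm up to time $K$, answering the query $y_i(k)$ with
\[
  u_i(k)=\bigl(y_i(k)-O\,o_i(k')\bigr)/\alpha,
\]
where $k'\le k$ is the first time at which agent $i$ queried this point. The relation $\prec$ is transitive, so by induction $y_i(k)$ is a Borel function of the restriction of $O$ to $V_{i,k}$ for each $(i,k)\in\cG$.

For such a pair, write $y^\star=y'+\lambda_{i,k}v$, with $y'\in V_{i,k}$ and $v$ a unit vector orthogonal to $V_{i,k}$. Condition on the restriction of $O$ to $V_{i,k}$. Then $z=y_i(k)-Oy'$ is fixed, while $Ov$ is uniform on the unit sphere of $(OV_{i,k})^\perp$. With $\hat z=z/\|z\|$, or $\hat z=0$ if $z=0$,
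\[
  \|y_i(k)-Oy^\star\|^2=\|z-\lambda_{i,k}Ov\|^2\ge\lambda_{i,k}^2\bigl(1-\langle Ov,\hat z\rangle^2\bigr),
  \qquad
  \mathbb E\langle Ov,\hat z\rangle^2\le\frac1{d-\dim\cE}.
\]
The set $\cG$ is finite and~\eqref{eq:margin} is strict. For a sufficiently large $d$, chosen independently of the algorithm, Markov's inequality and a union bound provide an isometry $O$ with
\begin{equation}\label{eq:far}
  \|y_i(k)-Oy^\star\|>\max\bigl\{\rho^k/2,\ \|p_i(k)\|/r\bigr\}\qquad\text{for all }(i,k)\in\cG.
\end{equation}
Fix this $O$.

\emph{Step 3: the functions.} It remains to produce fixed functions that give these answers. For $p\in\real^d$ and $\epsilon>0$, let
\[
  h_p(z)=\langle p,z\rangle\,\max\{0,1-\|z\|^2/\epsilon^2\}^2.
\]
This function is continuously differentiable, vanishes for $\|z\|\ge\epsilon$, and has $\nabla h_p(0)=p$. When $t=\|z\|^2/\epsilon^2\le1$, its gradient is the image of $p$ under a symmetric matrix with eigenvalues $(1-t)^2$ and $(1-t)(1-5t)$. Both lie in $[-1,1]$, so $\|\nabla h_p\|\le\|p\|$ everywhere. Define
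\[
  \alpha f_i(y)=\tfrac12\|y-O(y^\star+s_i)\|^2-\sum_kh_{Op_i(k)}\bigl(y-y_i(k)\bigr),
\]
where the sum runs over the times $k$ with $(i,k)\in\cG$ at which agent $i$ queries a new point.

Choose $\epsilon$ so that the balls of radius $\epsilon$ around the distinct queries of any one agent are disjoint. By~\eqref{eq:far}, we may also require $\|p_i(k)\|<r\|y-Oy^\star\|$ on each ball that appears in the sum. Then $\df_i(y_i(k))=u_i(k)$ for all $i$ and $k\le K$, so the run of Step~2 is the actual run of the algorithm on these functions. Moreover,
\[
  \|y-\alpha\df_i(y)-O(y^\star+s_i)\|\le r\,\|y-Oy^\star\|\qquad\text{for all }y.
\]
This is the sector bound about $Oy^\star$, with $-\alpha\df_i(Oy^\star)=Os_i$. Since $\sum_is_i=0$, it implies $\langle\sum_i\df_i(y),y-Oy^\star\rangle\ge nm\|y-Oy^\star\|^2$. Hence $\opt=Oy^\star$ is the unique minimizer, Assumption~\ref{as:f} holds, and $0<D\le C$.

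By~\eqref{eq:far}, every good agent satisfies the claimed bound with $c=1/(2C)$. Since $c$ does not depend on $K$ and $\rho<\rho_\star$ was arbitrary, no algorithm achieves a rate below $\rho_\star$.\hfill\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:explicit}.}
The bound $\rho_\star\le\rho_B$ follows from~\eqref{eq:Philower}. To obtain $\rho_\star\ge\rho_{B-1}$, we show that $\Phi(\rho)\le\phi_{B-1}(\rho)$ on $(\sigma,1)$.

Let $\Theta(\xi)=\xi\,\theta_{B-1}(\xi)$, and let $T$ be the compression of multiplication by $\xi$ to the $B$-dimensional space $H^2\ominus\Theta H^2$. Since $\Theta$ has real coefficients, $T$ is a real matrix in a suitable orthonormal basis. It is a contraction, and $\Theta(T)=0$ gives $T^B=\delta T$. Thus $T\in\cT$. Sarason's theorem~\cite{Sarason} states that every contraction commuting with $T$ equals $F(T)$ for some analytic $F$ with $\|F\|_\infty\le1$. Also, a bounded analytic function annihilates $T$ exactly when $\Theta$ divides it.

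Let $g$ be feasible in~\eqref{eq:Phi} with $g(\rho)>0$. Applying the theorem to $g(T)b(T)^{-1}$, we find that $\Theta$ divides $g-bF$. In particular, $F(0)=0$. By the Schwarz lemma, $h_1=g/\xi$ and $h_2=bF/\xi$ are bounded by one. Their difference is divisible by $\theta_{B-1}$, and $h_2(\rho)=0$. Thus $|h_2|<1$ in the open disc. The same holds for $h_1$, since it agrees with $h_2$ at an interior point.

Write $h_1(\rho)=2t/(1+t^2)$ with $t\in(0,1)$. The function
\[
  \frac12\Bigl(\frac{h_1-t}{1-th_1}-\frac{h_2-t}{1-th_2}\Bigr)
\]
is bounded by one, is divisible by $\theta_{B-1}$, and takes the value $t$ at $\rho$. Hence $t\le\theta_{B-1}(\rho)$, and $g(\rho)=\rho\,h_1(\rho)\le\phi_{B-1}(\rho)$.

Next, $\rho'=\rho_{B-1}^{(B-1)/B}$ satisfies $\rho'\ge\rho_{B-1}$ and $\theta_B(\rho')=\theta_{B-1}(\rho_{B-1})$. So $\phi_B(\rho')\ge r$, which means $\tau_B\le\frac B{B-1}\tau_{B-1}$.

Finally, $(1-\theta_\ell(\rho))/(1+\theta_\ell(\rho))=\chi(1-\rho^\ell)/(1+\rho^\ell)$. Taking logarithms in $\phi_\ell(\rho_\ell)=r$ therefore gives
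\[
  \frac1{\tau_\ell}+2\artanh\Bigl(\chi^2\tanh^2\frac{\ell}{2\tau_\ell}\Bigr)=2\artanh\frac1\kappa .
\]
In particular, $\chi^2\tanh^2(\ell/2\tau_\ell)\le1/\kappa$. For $\kappa\ge2$, replacing $\tanh$ and $\artanh$ by the identity thus changes each term by a factor $e^{O(1/\kappa)}$, uniformly in $\ell$ and $\chi\ge1$. Up to a factor of the same form, $\tau_\ell$ is the positive root of
\[
  \frac1\tau+\frac{\ell^2\chi^2}{2\tau^2}=\frac2\kappa,
\]
which is $\frac14\bigl(\kappa+\sqrt{\kappa^2+4\kappa\ell^2\chi^2}\bigr)$. Taking $\ell=B$ and using $\frac{B-1}B\tau_B\le\tau_\star\le\tau_B$ proves~\eqref{eq:complexity}.\hfill\qed

\end{document}
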